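# Finding Sparse Overlapping Communities in Arbitrary Networks, Down to the Kesten–Stigum Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Ge, Sachdeva and Schoenebeck showed that overlapping communities can be recovered under local assumptions, even when the memberships and the surrounding edges are adversarial. Their communities must be dense. For sparse communities of size $k$ they need about $\sqrt k$ neighbors per member, equal sizes, small overlaps, and no other edges in the network.

We remove the density requirement. Suppose each member of a community has $D$ random ties inside it and at most $\Delta$ ties in all, while each outsider has at most $(1-\epsilon)D$ ties to it. We list-recover the community whenever $D\ge c\sqrt\Delta$, whatever its size and whatever the rest of the network is. Recovery is approximate already at constant degree, and exact at logarithmic degree. Up to the constant $c$, this is the Kesten–Stigum threshold, the conjectured limit of efficient algorithms even for disjoint communities in a fully random network.

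The running time is $n^{O(1)}r^{O(\log r)}$, where $r=\max(2,\Delta/D)$, and this dependence on $r$ is necessary. We also handle a two-step model with triadic closure, a problem posed by Arora et al. The main tool is a convex program that turns the unpredictable edges of an arbitrary graph into a dense matrix.

## 1 Introduction

When people belong to several communities, most edges at a community leave it, and partitioning algorithms have no reason to find it. Arora, Ge, Sachdeva and Schoenebeck [1] proposed to make assumptions about each community separately and to let an adversary choose everything else. They recover dense communities by sampling the neighborhood of a node.

Large communities are sparse, however, and [1] describes its results for this case as preliminary. Those results count common neighbors. This stops working below $\sqrt k$ neighbors per member, where a typical pair of members has none. At constant degree, a large community looks like a tree from almost every member. Global methods face a different obstacle: the top eigenvectors and the densest subgraphs may all belong to the adversary.

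**This paper.** We reduce the sparse problem to the dense one. From the graph we compute a weighted subgraph $W$ and a matrix $X$ with small entries, such that $\|W-X\|=O(\sqrt\Delta)$. The adversary can force $W$ to discard most of the graph. Nevertheless, every community appears in $X$ with nearly its full weight, and neighborhood sampling in $X$ finds it.

### 1.1 Assumptions and Statement of Results

As in [1], the network $G$ has a set $V$ of $n$ nodes, and each pair $uv$ is an edge independently with probability $\pi_{uv}$. These probabilities are arbitrary and may equal $0$ or $1$.

Fix constants $K\ge1$, $\epsilon\in(0,1/2]$ and an accuracy $\delta\in(0,1)$. Let $D\le\Delta\le n$ be positive integers and let $0<\beta\le1-\epsilon$. A set $C$ of $k$ nodes is a **$(D,\Delta,\beta)$-community** if it satisfies three assumptions.

**Assumption 1)** *Community ties are spread out.* There are numbers $p_{uv}\le\pi_{uv}$, for the pairs in $C$, such that
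$$\frac{D}{Kk}\le p_{uv}\le\frac{KD}{k},\qquad\sum_{v\in C\setminus u}p_{uv}\ge D\quad\text{for all }u\in C.$$
This covers $G(k,p)$ and the expected degree model with comparable affinities. It allows extra edges inside $C$.

**Assumption 2)** *Gap.* Every node outside $C$ has at most $\beta D$ expected neighbors in $C$.

**Assumption 3)** *Degree.* Every member of $C$ has expected degree at most $\Delta$.

Nothing else is assumed. In particular, the edges leaving $C$ need not be random, and outsiders may have any degree. Our algorithms output a list that contains each community and may contain other sets. Extra sets are unavoidable, because ambient edges can imitate a community.

**Informal Theorem 1** (see Theorem 5). *If $D\ge c\sqrt\Delta$ and $\Delta\le rD$, then every community can be recovered up to $\delta k$ errors in time*
$$n^{O(1)}\cdot r^{O(1+\log r/\log(1/\beta))}.$$
*If also $D\ge c\log n$, recovery is exact.*

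For example, let each node lie in at most $d$ communities and have between $D$ and $KD$ expected neighbors in each. Let community edges make up a $\gamma$ fraction of its expected degree. Then $r=O(d/\gamma)$. Under Assumptions 1 and 2, all communities are recovered exactly, with high probability, once
$$D\ge c\max(d/\gamma,\ \log n).$$
Their sizes may range from about $D$ to $n$. The running time depends on $d$ as $d^{O(\log d)}$, as it does for cliques in [1]. It is polynomial when $\beta\le r^{-\Omega(1)}$, which holds in the sparse model of [1].

**Informal Theorem 2** (see Theorem 6). *Suppose all expected degrees are at most $\Delta$, and each path of length two is then closed into a triangle with probability $\tau/\Delta$. Approximate recovery remains possible if $D\ge c(1+\tau)\sqrt\Delta$ and $(1+2\tau)\beta\le1-\epsilon$.*

**Informal Theorem 3** (see Theorems 7 and 8). *For a constant gap, the list must sometimes have length $r^{\Omega(\log r)}$. Under the Kesten–Stigum conjecture, the condition $D\ge c\sqrt\Delta$ is optimal up to the constant.*

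**Notation.** We identify graphs with adjacency matrices and write $A(S,T)=\sum_{u\in S,v\in T}A_{uv}$. The norm $\|\cdot\|$ is the spectral norm, $|H|$ counts edges, and $x_+=\max(x,0)$. Constants may depend on $K,\epsilon,\delta$, except that the exponent in $n^{O(1)}$ is absolute.

**Paper Organization.** Section 2 constructs the dense matrix. Section 3 recovers communities from it. Section 4 treats triadic closure, and Section 5 gives the lower bounds.

### 1.2 Related Work

The closest works are [1] and the independent paper of Balcan et al. [2]. Both first enclose a community in a moderately larger set and then guess a sample of its members. Section 3 applies their strategy to $X$. Balcan et al. also propose ways to lift a sparse network to a dense affinity system, and define communities in terms of the lift. They show that a dense graph can have $n^{\Omega(\log n)}$ clusters with a gap. Rubinstein [3] proved conditional quasi-polynomial hardness of finding such clusters.

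Algorithms for mixed membership models [4, 5] and random intersection graphs [6] use random memberships. Triangle-based methods [7, 8] need no generative model, but look for dense sets.

Among semi-random results, the planted expander algorithms of [9] need a sparse cut around the planted set. Khanna and Louis [10] need random cut edges and no comparably dense subgraph elsewhere. The list recovery algorithm of [11] allows an arbitrary outside graph, but needs degrees that grow polynomially with $n/k$. The algorithm of [12] finds cliques of size $n^{1/2+\epsilon}$ with random cut edges. Several of these works allow an adversary who sees the random edges, which we do not. To our knowledge, no published polynomial-time algorithm covers Assumptions 1–3 even for $k=\sqrt n$, $D=\log^2n$ and $\Delta=10D$.

Our tools have several precedents. Dense models appear in [14], and graph densification in [15]. Those works ask when a given sparse object has a dense model, whereas we must also choose which edges to keep. Our objective is inspired by Christiano's log-determinant regularizer [16] and the barriers of [17]. The use of slack constraints follows the sampling lemma of [18]. The random prices are in the spirit of the isolation lemma [19].

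## 2 Making a Sparse Network Dense

This section uses only one property of community edges.

**Definition 1.** Fix a set $C$ of $k$ nodes. Let $G=G_0\cup H$, where $(G_0,H)$ is a random pair of graphs and all edges of $H$ lie inside $C$. We call $H$ **$p$-unpredictable** if every pair $e$ satisfies
$$\Pr[e\in H\mid G_0,\ H\setminus\{e\}]\le p.$$
Given $\Delta$, let $H^\circ$ consist of the edges of $H$ whose endpoints both have degree at most $\Delta$ in $G$.

**Theorem 2.** *Let $\Delta,\mu\ge1$, $q>0$ and $y=\sqrt{2\mu\Delta}$. On every graph $G$, the algorithm* DENSIFY *returns symmetric nonnegative matrices $W,X$ such that:*

*(a) $W\le G$ and $X\le q$ entrywise, and $X(u,V)\le2\Delta$ for every $u$;*

*(b) $\|W-X\|\le y$.*

*Suppose further that $H$ is $p$-unpredictable, and run the algorithm $k$ times independently on $G$. With probability at least $1-(k+1)2^{-k}$, some run satisfies:*

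*(c) for all $S,T\subseteq C$,*
$$H^\circ(S,T)\le\Big(1+\frac{12p}{q}\Big)X(S,T)+(y+6)k+\frac{128(1+q)}{\mu}|H|.$$

The error in (c) scales with $k$ and not with $n$, although the algorithm does not know $C$.

The intuition is as follows. The program below pays for discarding an edge by placing weight $q$ on that pair in $X$. A discarded edge has no influence on the solution, so the program cannot aim at unpredictable edges. To discard one, it must place weight on about $1/p$ pairs. When $q\gg p$, this more than replaces the lost edge.

**Proof.** The algorithm is:

> DENSIFY$(G,\Delta,q,\mu)$
>
> 1. Give every unordered pair $e$ an independent price $\mu_e$, uniform in $[\mu,2\mu]$.
> 2. Over symmetric matrices $M$ with zero diagonal and $\|M\|<y$, maximize
> $$F(M)=\sum_e\mu_eM_e+\frac{y^2}{4}\log\det\big(I-M^2/y^2\big)$$
> subject to $-q\le M_e\le G_e$ for all $e$, and $\sum_v(M_{uv})_+\le\Delta$ for all $u$.
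> 3. Return the entrywise positive and negative parts $W=M_+$ and $X=(-M)_+$.

The feasible set is convex and contains $0$. The determinant factors as $\det(I-M/y)\det(I+M/y)$, so $F$ is strictly concave. It tends to $-\infty$ as $\|M\|\to y$. Hence there is a unique maximizer $M$. Part (b) and the entrywise bounds in (a) are immediate.

*Step 1: a bound at every node.* Put
$$Y_\pm=(I\mp M/y)^{-1},\qquad P=\tfrac12(Y_++Y_-)=(I-M^2/y^2)^{-1},\qquad Z=MP.$$
The derivative of $F$ in the coordinate $e$ is $\mu_e-Z_e$.

If $M_e>0$, decreasing $M_e$ is feasible, so $Z_e\le2\mu$. If $M_e<0$, increasing it is feasible, so $Z_e\ge\mu$. Since $MZ=y^2(P-I)$ and $P\succeq I$,
$$0\le y^2(P_{uu}-1)=\sum_vM_{uv}Z_{uv}\le2\mu W(u,V)-\mu X(u,V).$$
This gives $X(u,V)\le2\Delta$, completing (a). It also gives $P_{uu}\le2$.

The matrices $Y_\pm$ are positive definite. So at the maximizer, the second derivative of $F$ in the coordinate $uv$ is
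$$-\frac12\sum_\pm\big((Y_\pm)_{uu}(Y_\pm)_{vv}+(Y_\pm)_{uv}^2\big)\ \ge\ -4P_{uu}P_{vv}\ \ge\ -16.\tag{1}$$

*Step 2: few edges are fractional.* Call an edge $e$ fractional if $-q<M_e<1$. Fix $G$, $H$, an edge $e\in H^\circ$, and all prices except $\mu_e=s$. Let $\Phi(s)$ be the optimal value and $m(s)$ the optimal value of $M_e$. Comparing the maximizers at two prices gives, for $h>0$,
$$h\,m(s)\le\Phi(s+h)-\Phi(s)\le h\,m(s+h).$$
In particular $m$ is nondecreasing.

Suppose $e$ is fractional at price $s$. The degree constraints at its endpoints follow from $M\le G$, because $e\in H^\circ$. So for small $h$ we may increase $M_e$ by $h/16$. By (1),
$$\Phi(s+h)\ge\Phi(s)+h\,m(s)+\frac{h^2}{16}-8\Big(\frac h{16}\Big)^2-o(h^2).$$
Thus $m'(s)\ge1/32$ whenever this derivative exists.

A nondecreasing function with values in $[-q,1]$ is differentiable almost everywhere, and its derivative has integral at most $1+q$. Therefore $e$ is fractional with probability at most $32(1+q)/\mu$. By Markov's inequality, with probability at least $1/2$ over the prices, $H^\circ$ has at most $64(1+q)|H|/\mu$ fractional edges. One of the $k$ runs has this property, except with probability $2^{-k}$.

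*Step 3: discarded edges are paid for.* Now fix the prices, and let $R(G)$ be the set of pairs with $M_e=-q$. Deleting edges of $R(G)$ from $G$ shrinks the feasible set but keeps $M$ feasible. So such a deletion changes neither $M$ nor $R(G)$.

Fix $S,T\subseteq C$. Let $R'(G)$ be the set of pairs in $R(G)$ of the form $\{u,v\}$ with $u\in S$ and $v\in T$. We claim that
$$|H\cap R'(G)|\le6p\,|R'(G)|+3k\tag{2}$$
except with probability $2^{-3k}$. This is trivial if $p\ge1/2$. Otherwise, applying unpredictability one edge at a time gives
$$\Pr[G_0=g,\ H=h\cup J]\le(2p)^{|J|}\Pr[G_0=g,\ H=h]$$
for disjoint edge sets $h,J$.

Describe an outcome by $g=G_0$, $J=H\cap R'(G)$ and $h=H\setminus J$. By the deletion property, $R'(G)=R'(g\cup h)$. Hence
$$\mathbb E\left[\frac{2^{|H\cap R'(G)|}}{(1+4p)^{|R'(G)|}}\right]\le\sum_{g,h}\Pr[G_0=g,H=h]\sum_{J\subseteq R'(g\cup h)}\frac{(4p)^{|J|}}{(1+4p)^{|R'(g\cup h)|}}=1.$$
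Markov's inequality and $\log_2(1+4p)\le6p$ give (2). By a union bound, (2) holds for all $S,T$ in all $k$ runs, except with probability $k2^{-k}$.

*Step 4: adding up.* Take a run that is good for Steps 2 and 3. Each edge is counted at most twice in $H^\circ(S,T)$, and there are three kinds of edges.

- Those with $M_e=1$ contribute at most $W(S,T)\le X(S,T)+yk$.
- Those with $M_e=-q$ contribute at most $12p|R'(G)|+6k\le(12p/q)X(S,T)+6k$.
- Fractional edges contribute at most $128(1+q)|H|/\mu$.

Their sum is the bound in (c). $\Box$

**A note on precision.** Since $Y_\pm\succeq I/2$, the function $F$ is strongly concave. At the maximizer, $F(M)\ge0$ and $\sum_e\mu_eM_e\le\mu n\Delta$ force $1-\|M\|^2/y^2\ge\exp(-2n)$. We may therefore optimize over a convex body on which the gradient is at most exponential.

Given polynomially many bits of each price, the ellipsoid method [20] computes $W$ and $X$ to any inverse polynomial accuracy in polynomial time. Rounding down preserves (a) and adds negligible errors to (b) and (c). We analyze the exact maximizer from now on.

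## 3 When Communities are Sparse Subgraphs

Decreasing $\delta$ if necessary, set
$$\Lambda=\frac{200K}{\epsilon},\qquad\delta\le\frac{\epsilon}{48\Lambda},\qquad\eta=\frac{\epsilon^2\delta}{10^4K\Lambda^2}.$$

We use the following form of the Chernoff bound. Let $\phi(z)=z\mathrm e^{1-z}$. If a sum of independent $[0,1]$ variables has mean $zs$, where $z\le z_0\le1$ and $s\ge1$, then it reaches $s$ with probability at most
$$\phi(z)^s\le\mathrm ez\,\phi(z_0)^{s-1}.\tag{3}$$

### 3.1 Finding Most of a Community

We stay in the setting of Definition 1, so that the result also applies to dependent edges. Here $D$ need not be an integer.

**Definition 3.** An outcome $(G_0,H)$ is **well formed** for $(D,\Delta,\beta)$ if the following hold.

(W1) $|H|\le KkD$, and for all $S,T\subseteq C$,
$$H^\circ(S,C)\ge D|S|-\eta kD,\qquad H^\circ(S,T)\ge\frac{D|S||T|}{Kk}-\eta kD.$$

(W2) $\sum_{u\notin C}\xi_u^2\le\eta k$, where $\xi_u=\min\{1,\ (G(u,C)/D-\beta)_+\}$.

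**Theorem 4.** *There is a constant $c_0$ with the following property. Let $\Delta\ge1$, $c_0\sqrt\Delta\le D\le k$, $r\ge\max(2,\Delta/D)$ and $0<\beta\le1-\epsilon$. Suppose $H$ is $(KD/k)$-unpredictable. Then* SPARSE-COMMUNITY-FIND *runs in time $n^{O(1)}r^{O(1+\log r/\log(1/\beta))}$. The probability that the outcome is well formed and yet no output $U$ has $|U\triangle C|\le\delta k$ is at most $(k+2)2^{-k}$.*

**Proof.** Let $t=\lceil c_1(1+\log r/\log(1/\beta))\rceil$ for a large constant $c_1$.

> SPARSE-COMMUNITY-FIND$(G,k,D,\Delta,\beta)$
>
> 1. Run DENSIFY $k$ times, with $q=\Lambda D/k$ and $\mu=128(1+\Lambda)K/\eta$. Do steps 2 and 3 for each run and each starting node $v$.
> 2. Let $N=\{u:X_{uv}\ge D/(4k)\}$ and $B=\{u:X(u,N)\ge D/(8K\Lambda)\}$.
> 3. If $B\ne\emptyset$, repeat $\lceil2k(256K\Lambda r^2)^t\rceil$ times: draw $v_1,\dots,v_t$ independently and uniformly from $B$, and output
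> $$U=\{u:\sigma_u\ge1-\epsilon/2\},\qquad\text{where }\sigma_u=\frac{k}{tD}\sum_{i=1}^tX_{uv_i}.$$

The running time is as claimed. For large $c_0$ we have $y+6\le\eta D$. Also $q\le\Lambda$, and $12p/q\le\epsilon/16$ for $p=KD/k$.

Fix a well formed outcome and a run that satisfies Theorem 2(c). By (W1), for all $S,T\subseteq C$,
$$X(S,C)\ge(1-\epsilon/16)D|S|-3\eta kD,\tag{4}$$
$$X(S,T)\ge\frac{D|S||T|}{2Kk}-3\eta kD.\tag{5}$$

*Two hops enclose the community.* By (4), some $v\in C$ has $X(v,C)\ge3D/4$. Start from this node. Members outside $N$ contribute at most $D/4$ to $X(v,C)$, so $|N\cap C|\ge k/(2\Lambda)$. The row sums of $X$ give $|N|\le8rk$ and then $|B|\le128K\Lambda r^2k$.

Apply (5) with $S=C\setminus B$ and $T=N\cap C$:
$$\frac{D|S|}{8K\Lambda}\ge X(S,T)\ge\frac{D|S|}{4K\Lambda}-3\eta kD.$$
So $|C\setminus B|\le24K\Lambda\eta k$.

All $t$ samples fall in $C$ with probability at least $(256K\Lambda r^2)^{-t}$. Condition on this event, so that they are independent and uniform in $B\cap C$. Put $x_u=X(u,C)/D$, and note that $\sum_ux_u\le2rk$. Each $\sigma_u$ is a sum of $t$ independent terms in $[0,\Lambda/t]$. By the choice of $\eta$,
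$$x_u-\epsilon/8\le\mathbb E\sigma_u\le(1+\epsilon/8)x_u.$$
We bound the expected number of mistakes in three classes of nodes.

*Members.* By (4), at most $48\eta k/\epsilon$ members have $x_u<1-\epsilon/8$. By Chebyshev's inequality, each other member is missed with probability at most $16\Lambda^2/(\epsilon^2t)\le\eta$.

*Outsiders with $x_u\le(1+\epsilon/8)\beta$.* Let $z_u=\mathbb E\sigma_u/(1-\epsilon/2)\le2x_u$. Since $\beta\le1-\epsilon$, we have $(1+\epsilon/8)^2\le\beta^{-1/4}$ and $1-\epsilon/2\ge\beta^{1/2}$. Hence $z_u\le\beta^{1/4}$.

The ratio $\log\phi(\beta^{1/4})/\log\beta$ is positive and continuous on $(0,1-\epsilon]$, and tends to $1/4$ at $0$. So it is at least a constant $a>0$. Apply (3) with $s=(1-\epsilon/2)t/\Lambda$. The expected number of these outsiders in $U$ is at most $4\mathrm erk\,\beta^{a(s-1)}$, which is at most $\eta k$ for large $c_1$.

*The other outsiders.* These have $x_u-\beta\ge\epsilon x_u/9$. Let $\zeta_u=|X(u,C)-W(u,C)|/D$. By Theorem 2(b), $\sum_u\zeta_u^2\le y^2k/D^2\le\eta k$. Since $W\le G$,
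$$\min(1,x_u)\le\frac9\epsilon(\xi_u+\zeta_u).$$

Write $\sigma_u=\sum_iA_i$, where $A_i\le\Lambda/t\le1/4$. If $\sigma_u\ge1/2$, then
$$\sum_{i\ne j}A_iA_j\ge\sigma_u(\sigma_u-1/4)\ge1/8.$$
The sum on the left has mean at most $(\mathbb E\sigma_u)^2$. So $\Pr[u\in U]\le10\min(1,x_u)^2$. By (W2), the expected number of these outsiders in $U$ is at most $3240\eta k/\epsilon^2$.

In total $\mathbb E|U\triangle C|\le\delta k/2$. Each trial therefore succeeds with probability at least $\frac12(256K\Lambda r^2)^{-t}$, and all trials fail with probability at most $2^{-k}$. $\Box$

### 3.2 Finding All of It

We return to independent edges and prove the main theorem.

**Theorem 5.** *There are a constant $c$ and an algorithm that, given $G$, $r\ge2$ and $0<\beta\le1-\epsilon$, outputs a list of sets in time $n^{O(1)}r^{O(1+\log r/\log(1/\beta))}$. Let $C$ be any $(D,\Delta,\beta)$-community of size $k$ with $\Delta\le rD$ and $D\ge c\sqrt\Delta$. Then:*

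*(i) with probability at least $1-\exp(-k/c)$, the list contains a set $U$ with $|U\triangle C|\le\delta k$;*

*(ii) with probability at least $1-k\exp(-D/c)$, the list contains $C$.*

**Proof.** The algorithm is:

> EXACT-COMMUNITY-FIND
>
> 1. For each of the at most $n^3$ admissible triples $(k,D,\Delta)$, run SPARSE-COMMUNITY-FIND$(G,k,D,4\Delta,\beta)$. List each set $U$ it produces, and process $U$ as follows, using the matrix $W$ of the same run.
> 2. *Prune:* while some $u\in U$ has $W(u,U)<(1-\epsilon/2)D$, remove it.
> 3. *Grow:* while some $u\notin U$ has $G(u,U)\ge(1-\epsilon/2)D$, add it. List the result.

Consider the correct triple. Since $\Delta\ge D\ge c\sqrt\Delta$, we have $k\ge D\ge c^2$. So $k$ and $D$ exceed any constant we need.

Write $G=G_0\cup H$ with all edges independent, where $H$ has edge probabilities $p_{uv}$. This is possible because $p_{uv}\le\pi_{uv}$. Then $H$ is $(KD/k)$-unpredictable. Let $m_u=\sum_{v\in C}\pi_{uv}$. Assumption 3 gives $\sum_um_u\le k\Delta$.

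*The outcome is well formed.* By Bernstein's inequality and a union bound,
$$|H(S,T)-\mathbb EH(S,T)|\le\eta kD/8\quad\text{for all }S,T\subseteq C,\tag{6}$$
except with probability $4^k\exp(-\Omega(kD))$. Assumption 1 gives
$$\mathbb EH(S,C)\ge D|S|,\qquad\mathbb EH(S,T)\ge\frac{D|S||T|}{Kk}-D.$$
Thus (6) implies (W1), provided $|H\setminus H^\circ|\le\eta kD/4$.

Let $s=\lceil\eta k/(8K)\rceil$. If $s$ members have degree above $4\Delta$, they meet more than $2\Delta s$ edges, against a mean of at most $\Delta s$. The probability that such a set exists is at most $2^k\exp(-\Delta s/3)$. If none exists, (6) gives $|H\setminus H^\circ|\le\eta kD/4$.

For (W2), the variables $\xi_u^2$ are independent and lie in $[0,1]$. By Assumption 2,
$$\mathbb E\xi_u^2\le\operatorname{Var}G(u,C)/D^2\le m_u/D^2.$$
Their sum has mean at most $k\Delta/D^2\le\eta k/2$. So (W2) fails with probability $\exp(-\Omega(k))$. Theorem 4 now gives (i).

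*Three more events.* The following hold except with probability $k\exp(-\Omega(D))$.

(E1) Every outsider has $G(u,C)\le(1-3\epsilon/4)D$.

(E2) Every member has $H(u,C)\ge(1-\epsilon/4)D$.

(E3) Every set of $s\le2\delta k$ members spans at most $\epsilon Ds/8$ edges of $H$.

For (E1), apply (3) with $z_0=1-\epsilon/4$, and sum over outsiders using $\sum_um_u\le kD^2$. Event (E2) follows from the Chernoff bound. For (E3), the failure probability at size $s\ge1$ is at most
$$\Big(\frac{\mathrm ek}{s}\Big)^s\Big(\frac{4\mathrm eKs}{\epsilon k}\Big)^{\epsilon Ds/8}\le\Big(\frac{4\mathrm e^2K}{\epsilon}\,2^{1-\epsilon D/8}\Big)^s,$$
because $4\mathrm eKs/(\epsilon k)\le1/2$. These bounds sum to $\exp(-\Omega(D))$.

*Pruning leaves a large subset of $C$.* Take the set $U$ found in the proof of Theorem 4. Its run satisfies (4). By Theorem 2(a) and (b), every set $S\subseteq V$ of size at most $3\delta k$ has
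$$W(S,S)\le q|S|^2+y|S|\le\epsilon D|S|/8.\tag{7}$$

Suppose pruning removes at least $\lceil\delta k\rceil$ members. Let $S_1$ be the first $\lceil\delta k\rceil$ of them. Let $S$ consist of $S_1$ and the members missing initially, so that $|S|\le\min(2|S_1|,3\delta k)$. Each $u\in S_1$ has $W(u,C\setminus S)<(1-\epsilon/2)D$. By (7),
$$W(S_1,C)\le(1-\epsilon/4)D|S_1|.$$
But (4) and Theorem 2(b) give
$$W(S_1,C)\ge(1-\epsilon/16)D|S_1|-4\eta kD.$$
These contradict each other, since $3\epsilon\delta/16>4\eta$. So at most $2\delta k$ members are missing after pruning.

Let $T$ be the set of surviving outsiders, so $|T|\le\delta k$. By (E1) and $W\le G$, each $u\in T$ has $W(u,T)\ge\epsilon D/4$. By (7), $T$ is empty.

*Growing completes it.* By (E1), no outsider is ever added. Suppose a nonempty set $S$ of members is left out at the end. By (E2), each $u\in S$ has $H(u,S)>\epsilon D/4$. This contradicts (E3), and proves (ii). $\Box$

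## 4 Relaxing Independence: Two-Step Networks

The conclusion of [1] asks for community detection after nodes link to neighbors of their neighbors. The new edges reveal information about the old ones, so the community edges need not be unpredictable. We restore this property by discarding most of the graph.

Draw $G_1$ as in Section 1.1, with *all* expected degrees at most $\Delta$. For each path $u\,w\,v$ in $G_1$, independently add the edge $uv$ with probability $\rho=\tau/\Delta$. Call the result $G_2$. The new edges can outnumber the old by a factor of about $\tau$.

**Theorem 6.** *There is a constant $c$ with the following property. Let $C$ be a $(D,\Delta,\beta)$-community of $G_1$ of size $k$, and suppose*
$$D\ge c(1+\tau)\sqrt\Delta,\qquad\beta':=(1+2\tau)\beta\le1-\epsilon.$$
*Given $G_2$ and the parameters, one can compute a list that, with probability at least $1-\delta$, contains a set $U$ with $|U\triangle C|\le\delta k$. The running time is $n^{O(1)}r^{O(1+\log r/\log(1/\beta'))}$, where $r=2(1+\tau)\Delta/D$.*

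**Proof.** Let $\nu=\delta\eta/(64K)$, $\theta=\nu/(1+\tau)$ and $D'=\theta D$. Mark each pair *kept* independently with probability $\theta$. Let $G$ consist of the kept edges of $G_2$, and run SPARSE-COMMUNITY-FIND$(G,k,D',\Delta,\beta')$. For large $c$ we have $D'\ge\nu c\sqrt\Delta\ge c_0\sqrt\Delta$. It remains to find an unpredictable $H$ for which the outcome is likely to be well formed.

*Unpredictability.* The state of a pair $e$ records whether it is in $G_1$ and whether it is kept. Both hold with probability $\theta\pi_e\ge\theta p_e$, where we put $p_e=0$ for pairs not inside $C$. So we can generate the state from two independent ingredients:

- a *special coin* of probability $\theta p_e$, which forces both to hold;
- a *default state*, which is used when the special coin is off.

The default state is kept with probability at most $\theta$. We also toss the closure coins of all potential paths in advance.

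Let $H_1$ be the set of pairs whose special coin is on. Let $G'$ be the set of pairs that are kept by default, and are either present by default or added by closing a path of $G_1$. Then $G=H_1\cup G'$.

Call $e\in H_1$ *fertile* if it lies on a path of $G_1$ whose closure coin is on and whose closing pair is kept by default. Let $H$ be the set of non-fertile edges of $H_1$, and let $G_0=G'\cup(H_1\setminus H)$. Then $G=G_0\cup H$.

Take an outcome with $e\in H$, and switch off the special coin of $e$. The graph $G_1$ loses at most the edge $e$. Since $e$ is not fertile, no path through $e$ contributed to $G'$ or made another edge fertile. So $G_0$ and $H\setminus\{e\}$ are unchanged. The switch is injective and multiplies probabilities by $(1-\theta p_e)/(\theta p_e)$. Therefore
$$\Pr[e\in H\mid G_0,\ H\setminus\{e\}]\le\theta p_e\le KD'/k.$$

*Condition (W1).* The edges of $H_1$ are independent. So $H_1$ satisfies (6) with $D'$ in place of $D$, except with probability $\exp(-\Omega(k))$. As before, it suffices to show that $|H_1\setminus H^\circ|\le\eta kD'/4$.

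Condition on $e\in H_1$. Then $e$ is fertile with probability at most $2\Delta\rho\theta\le2\nu$. Each endpoint has expected degree in $G$ at most
$$1+\theta\big(\Delta+\rho(\Delta+1)\Delta\big)\le3\nu\Delta.$$
By Markov's inequality, $e\notin H^\circ$ with probability at most $8\nu$. Hence $\mathbb E|H_1\setminus H^\circ|\le4\nu KkD'$, and the required bound fails with probability at most $\delta/4$.

*Condition (W2).* For $u\notin C$, put
$$L_u=\sum_wG_1(u,w)\,b_w,\qquad b_w=\mathbf 1[w\in C]+\rho\,G_1(w,C).$$
Given $G_1$, the count $G(u,C)$ is a sum of independent indicators with mean at most $\theta L_u$. The variables $b_w$ with $w\ne u$ do not involve the edges at $u$. With $m_w$ as in Section 3.2, splitting the sum according to whether $w\in C$ gives
$$\mathbb EL_u=m_u+\rho\sum_w\pi_{uw}m_w\le\beta D+2\rho\Delta\beta D=\beta'D.$$
It follows that
$$D'^2\,\mathbb E\xi_u^2\le2\theta\,\mathbb EL_u+2\theta^2\operatorname{Var}L_u.$$

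To bound the variance, condition on the edges not at $u$. The sum $\sum_w\pi_{uw}G_1(w,C)$ combines independent indicators with coefficients in $[0,2]$, so its variance is at most twice its mean. Thus
$$\operatorname{Var}L_u\le\sum_w\pi_{uw}\,\mathbb Eb_w^2+2\rho^2\sum_w\pi_{uw}m_w.$$

From $m_w\le\Delta$ and $\sum_wm_w\le k\Delta$ we get $\sum_w\mathbb Eb_w\le(1+\tau)k$ and $\sum_w\mathbb Eb_w^2\le(2+4\tau^2)k$. Summing over $u\notin C$,
$$\sum_u\mathbb EL_u\le(1+\tau)\Delta k,\qquad\sum_u\operatorname{Var}L_u\le6(1+\tau)^2\Delta k.$$
Hence $\mathbb E\sum_u\xi_u^2\le14\Delta k/D'^2\le14k/(\nu c)^2$. For large $c$, condition (W2) fails with probability at most $\delta/4$. Theorem 4 completes the proof. $\Box$

## 5 When Communities Cannot be Found Efficiently

### 5.1 The Length of the List

The next construction is a sparse counterpart of the counting bound in [2]. Its rows and columns follow the idea of birthday repetition [21, 3].

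**Theorem 7.** *Let $\ell,D\ge1$ be integers, $r=2^{\ell+1}$ and $K=2$. For arbitrarily large $k$, some network has $2^{\ell^2}$ different $(D,rD,7/8)$-communities of size $k$, any two of which differ in at least $k/4$ nodes. Hence, for $\delta<1/8$, a list that approximates each with probability at least $1/2$ has expected length at least $2^{\ell^2-1}=r^{\Omega(\log r)}$.*

**Proof.** By the Gilbert–Varshamov bound, there is a binary linear code of length $m=6\ell$, dimension $\ell$ and distance at least $m/4$. For each index $i\le m$ and each codeword $a$, create a row label $(i,a)$ and a column label $(i,a)$.

Two labels of the same kind are compatible if they are equal or have different indices. A row label $(i,a)$ and a column label $(j,b)$ are compatible if $a_j=b_i$.

Replace each label by $h\ge D$ nodes, and put $k=2mh$. Join nodes with compatible labels with probability $D/(k-1)$. There are $2^\ell k$ nodes, so all expected degrees are at most $rD$.

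There are $2^{\ell^2}$ matrices whose rows and columns are all codewords. Each selects $2m$ mutually compatible labels, and so a set $C$ of $k$ nodes satisfying Assumption 1. Any other label conflicts with one selected label of its own kind and with at least $m/4$ of the other kind. So an outsider is compatible with at most $7k/8-h\le7(k-1)/8$ members, which gives Assumption 2.

Finally, for two such sets, a node of $C'\setminus C$ is compatible with all of $C\cap C'$. So $|C\cap C'|\le7k/8$. $\Box$

### 5.2 The Degree Threshold

Consider the block model with a fixed number $L$ of equal hidden blocks, and edge probabilities asymptotic to $a/n$ inside blocks and $b/n$ across. The Kesten–Stigum conjecture [13] concerns the range $(a-b)^2<L(a+(L-1)b)$. We use it in the following form: in this range, no polynomial-time algorithm finds, with probability $\Omega(1)$, a set $S$ such that $|S\cap C|\ge|S|/L+\Omega(n)$ for some block $C$.

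**Theorem 8.** *Assume this conjecture, and let $K=2$ and $\delta=0.01$. For every large constant $D$, no polynomial-time algorithm lists a $\delta k$-approximation of each $(D,D^2,1/2)$-community with probability at least $1/2$.*

**Proof.** Take $L=D$ blocks of size $k\to\infty$, with probability $D/(k-1)$ inside blocks and $D/(2k)$ across. Each block is a $(D,D^2,1/2)$-community. Here $a=D^2$ and $b=D^2/2$, which is in the conjectured hard range.

There are $\exp(O(k\log D))$ sets $S$ of size at most $1.01k$. By Bernstein's inequality, with high probability each has $G(S,S)$ within $0.01kD$ of its mean. A set within $0.01k$ of a block then has $G(S,S)\ge0.96kD$. A set of size at most $1.01k$ that contains at most half of every block has $G(S,S)\le0.8kD$.

Among the listed sets of size at most $1.01k$, choose the one with the most edges. With probability at least $1/2-o(1)$ it contains half of a block, contradicting the conjecture. $\Box$

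## 6 Conclusion

Local assumptions of the kind proposed in [1] suffice without density. Up to a constant factor, adversarial memberships and ambient edges leave the degree threshold where it is conjectured to be for the random block model. Their cost appears instead in the length of the list.

Two questions remain. First, our adversary fixes the edge probabilities before the graph is drawn. Section 4 allows one natural kind of dependence, but we do not know whether $D\ge c\sqrt\Delta$ suffices against an adversary who sees every community edge. Second, DENSIFY solves a global convex program. A local version running in nearly linear time would restore the ego-centric character of the original algorithms.
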